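\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6.5in, 8.5in}]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumitem, algorithm, algorithmic}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\RR{{\mathbb{R}}}
\def\EE{{\mathbb{E}}}
\def\PP{{\mathbb{P}}}
\def\X{{\cal X}}
\def\Rev{\mathrm{Rev}}
\def\Wel{\mathrm{Wel}}
\def\rgt{\mathrm{rgt}}

\begin{document}

\title{From Small Expected Regret to Exactly Truthful Auctions\\ with an Interpolation-based Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Auctions learned by neural networks are commonly trained to have small expected regret: averaged over the values, a bidder gains at most $\epsilon$ from her best misreport. Whether such an auction can be turned into an exactly dominant-strategy truthful one, at a small cost, is an open problem when there are several bidders. We solve it for independent bidders with mildly regular densities. For $n$ bidders and $m$ items, we give a black-box transformation whose output is always feasible and truthful, and which loses $O(n^2m^2\epsilon^{1/(m+5)})$ in revenue and in welfare. It interpolates each bidder's menu with the empty menu, using a weight that does not depend on her bid, and it runs in polynomial time for a fixed number of items. For uniform values, a further interpolation removes the welfare loss entirely. Finally, we construct a two-bidder auction whose expected regret is $e^{-\Omega(m)}$ and whose revenue exceeds that of every truthful auction by a constant factor. Among bounds with a polynomial prefactor, our exponent is therefore optimal up to a factor $O(\log m)$.
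\end{abstract}

\section{Introduction}
A growing literature uses neural networks to design revenue maximizing auctions for several items \cite{dutting2024, rahme2021, duan2023, wang2024}. It handles incentives in two ways. The first is to build truthfulness into the architecture, for example by searching among affine maximizers \cite{duan2023}, which restricts the auctions that can be represented. The second, introduced with RegretNet \cite{dutting2024}, is to let the network represent any auction and to penalize its \emph{expected regret}, the average gain of a bidder from her best misreport. The result is then only approximately truthful, and only on average: on rare value profiles, lying can be very profitable.

The revenue reported by the second approach is hard to interpret unless a truthful auction earns nearly as much. Conitzer, Feng, Parkes and Sodomka \cite[Sec.~4.1]{conitzer2021} ask whether, for several agents with independent uniform types, a mechanism of small expected regret can be made dominant-strategy incentive compatible (DSIC) with no loss of welfare and a negligible loss of revenue. Wang, Jiang and Parkes \cite[Sec.~1.1]{wang2024} report that no reduction from small expected regret to DSIC is known at all, and state it as an open question. The difficulty is feasibility. Letting every bidder take the outcome of her best report restores truthfulness, but an item may then be sold twice. Repairing such a conflict when it occurs creates new reasons to lie.

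We address this difficulty with the interpolation-based projection of Akrour, Atamna and Peters \cite{akrour2020}. They enforce a convex constraint on the output of a network by mixing this output with a strictly feasible anchor, with a closed form weight given by convexity. Our observation is that such a mixture, when applied to a bidder's whole menu, preserves truthfulness. We first smooth the auction so that rare and large conflicts become small ones. We then split the joint feasibility constraint into one convex constraint per bidder, which can be checked without her bid, and we interpolate. The resulting auction is exactly DSIC and loses $O(n^2m^2\epsilon^{1/(m+5)})$ in revenue and welfare (Thm.~\ref{thm:main}). Notably, the exponent does not depend on the number of bidders. For values uniform on $[0,1]$, we also obtain zero welfare loss with vanishing revenue loss (Cor.~\ref{cor:welfare}), which answers the continuous version of the question of \cite{conitzer2021}. Finally, we show that the exponent must decay with the number of items, so that no transformation has a loss of $\mathrm{poly}(n,m)\,\epsilon^{c}$ for a constant $c>0$ (Thm.~\ref{thm:lower}).

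Earlier transformations either have a single bidder or reach a weaker notion of truthfulness. For one bidder, discounting all prices \cite{balcan2005} turns an auction of revenue $P$ and expected regret $\epsilon\le P$ into a truthful one of revenue $(\sqrt P-\sqrt\epsilon)^2$ \cite{rahme2021}. For several bidders, the transformations of \cite{daskalakis2012, rubinstein2015, cai2021, conitzer2021} produce Bayesian incentive compatible auctions, and that of \cite{conitzer2021} accepts an input of small expected regret when types are uniform. Bayesian auctions can earn strictly more than DSIC ones \cite{yao2017, cost2026}, so these results do not yield a DSIC guarantee. The closest work to ours is GemNet \cite{wang2024}, which removes the conflicts between learned menus by adjusting their prices. Its output is exactly DSIC, but it solves mixed-integer programs over a grid of the other bidders' values, and its loss of revenue is assessed experimentally.

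Several ingredients are borrowed. Radial rescaling as a substitute for orthogonal projection also appears in \cite{renegar2016}, and scaling a truthful fractional mechanism by a constant is used in \cite{lavi2011}. Averaging over random shifts is randomized smoothing \cite{duchi2012}. Rounding and resampling bids is standard in robust mechanism design \cite{brustle2020}, as is the use of downward closure to deal with unexpected bids \cite{lundy2020}. Our lower bound uses valuations indexed by random sets as in \cite{dughmi2014}, virtual values \cite{myerson1981}, and the familiar method of separating DSIC revenue from a relaxation through weak monotonicity (see e.g.\ \cite{cost2026}).

\section{Preliminaries}
\label{sec:prelim}
There are $n$ risk-neutral bidders and $m$ items. Bidder $i$ has a type $v_i\in V=[0,1]^m$, and her utility for an allocation $y\in[0,1]^m$ at price $q$ is $v_i^Ty-q$. The set $\X\subseteq[0,1]^{nm}$ of feasible expected allocations is compact, convex and downward closed, and contains the $nm$ unit vectors. The \emph{additive} setting is $\X=\{x\ge0:\sum_ix_{ij}\le1\text{ for all }j\}$. Unit-demand bidders are obtained by also requiring $\sum_jx_{ij}\le1$.

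An \emph{auction} $M=(x,p)$ is a pair of Borel maps $x:V^n\to\X$ and $p:V^n\to\RR^n$ with $0\le p_i(v)\le v_i^Tx_i(v)$. Individual rationality is thus part of the definition. For a random profile $v$, we write $\Rev(M)=\EE\sum_ip_i(v)$ and $\Wel(M)=\EE\sum_iv_i^Tx_i(v)$.

\begin{definition}
The gain of bidder $i$ from reporting $b$ at profile $v$, and her regret, are
\[
\mathrm{gain}_i(v,b)=\big(v_i^Tx_i(b,v_{-i})-p_i(b,v_{-i})\big)-\big(v_i^Tx_i(v)-p_i(v)\big),\qquad \rgt_i(v)=\sup_{b\in V}\mathrm{gain}_i(v,b).
\]
The auction has \emph{expected regret} at most $\epsilon$ if $\EE\,\rgt_i(v)\le\epsilon$ for all $i$. It is \emph{DSIC} if $\rgt_i(v)=0$ for all $i$ and all $v\in V^n$.
\end{definition}

The first property is called $\epsilon$-EEIC in \cite{conitzer2021, wang2024}. We will use two known tools. The first is Hoeffding's inequality \cite{hoeffding1963}: an average of $S$ variables in $[0,1]$, either independent or drawn without replacement, exceeds its mean by more than $\lambda$ with probability at most $e^{-2S\lambda^2}$. The second is the projection of \cite{akrour2020}. Let $h$ be convex, let $x_0$ be an anchor with $h(x_0)\le-\alpha<0$, and let $h(x)\le\beta$ with $\beta\ge0$. Then
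\begin{equation}
h\big(\eta x+(1-\eta)x_0\big)\le\eta\beta-(1-\eta)\alpha=0\qquad\text{for}\qquad\eta=\frac{\alpha}{\alpha+\beta}.
\label{eq:interp}
\end{equation}

\section{Interpolation-based projection and truthful menus}
\label{sec:alg}
Eq.~\eqref{eq:interp} cannot be applied to the realized allocation. Suppose that two items are offered to two bidders at price $1/2$ each, and that the demands and payments are interpolated with the anchor $0$ using $h(x)=\max_j\sum_ix_{ij}-1$. If bidder 2 demands item 1 only and $v_1=(0.6,1)$, then by demanding both items bidder 1 causes $\eta=1/2$ and has utility $0.3$. By demanding item 2 only, she has utility $0.5$. The weight of a bidder should therefore be fixed before looking at her bid, and be valid for all of her bids at once. The construction below achieves this without making the weight small.

\textbf{Grid and shifts.} Given an integer $K\ge1$, let
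\[
\sigma=\frac1K,\qquad t=\frac{\sigma^2}{4},\qquad\tau=\frac{\sigma^3}{32m},\qquad N=\tau^{-m},\qquad S=\big\lceil8K^2\ln(mNK)\big\rceil.
\]
Both $\sigma$ and $t$ are multiples of $\tau$. We round each type down to a point $\lfloor v_i\rfloor$ of the grid $\Gamma=\{0,\tau,\dots,1-\tau\}^m$, which has $N$ points. Let $w_i(b)=\PP(\lfloor v_i\rfloor=b)$, which is zero for $b\notin\Gamma$. The set of shifts is $\Xi=\{0,\tau,\dots,\sigma-\tau\}^m$ and has $\sigma^mN$ elements. The \emph{heavy} and the \emph{inner} points of bidder $i$ are
\[
H_i=\{b\in\Gamma:w_i(b)\ge\sigma/N\},\qquad G_i=\{b\in\Gamma:b-\xi\in H_i\text{ for all }\xi\in\Xi\}.
\]
We write $H=\prod_iH_i$, $G=\prod_iG_i$ and $w(g)=\prod_iw_i(g_i)$. The \emph{seed} of the transformation consists of independent draws made before any bid is seen. These are a representative $a_i(b)$ for each $b\in H_i$, distributed as $v_i$ given $\lfloor v_i\rfloor=b$, and shifts $\xi^1,\dots,\xi^S$ uniform on $\Xi^n$. For $g\in H$, let $a(g)=(a_1(g_1),\dots,a_n(g_n))$.

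\textbf{Menus and certificates.} Let $M=(x,p)$ be the input auction. For $g_{-i}\in H_{-i}$, the menu of bidder $i$ and its utility function on $\RR^m$ are
\[
{\cal M}_i(g_{-i})=\{(0,0)\}\cup\big\{(x_i,p_i)(a(b,g_{-i})):b\in H_i\big\},\qquad u(z)=\max_{(y,q)\in{\cal M}_i(g_{-i})}z^Ty-q.
\]
We call a maximizer a \emph{favorite} of $z$, and we omit the dependence of $u$ on $i$ and $g_{-i}$. For $g\in H$, and with $e_j$ the $j$-th unit vector, define
\begin{align}
r_i(g)&=u(a_i(g_i))-a_i(g_i)^Tx_i(a(g))+p_i(a(g)),\notag\\
d_{ij}(g)&=\min\left\{1,\ \frac{u(g_i+te_j)-2u(g_i)+u(g_i-te_j)+2m\tau+r_i(g)}{t}\right\}.\label{eq:cert}
\end{align}
The truthful outcome belongs to the menu and is at least as good as $(0,0)$, so $0\le r_i(g)\le\rgt_i(a(g))$. Since $u$ is convex, $d_{ij}(g)\in[0,1]$. This number certifies that free choice from the menu stays close to $M$ on an entire grid cell.

\begin{lemma}
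\label{lem:cert}
Let $g\in H$, $z\in g_i+[0,\tau]^m$, and let $(y,q)$ be a favorite of $z$ in ${\cal M}_i(g_{-i})$. Then $|y_j-x_{ij}(a(g))|\le d_{ij}(g)$ for all $j$. Moreover,
\[
q\ge p_i(a(g))-r_i(g)-\sum_jd_{ij}(g),\qquad z^Ty\ge a_i(g_i)^Tx_i(a(g))-m\tau-\sum_jd_{ij}(g).
\]
\end{lemma}
\begin{proof}
Write $a=a_i(g_i)$, $r=r_i(g)$, $(y',q')=(x_i,p_i)(a(g))$ and $\Delta(z)=u(z+te_j)-u(z)$. Both $(y,q)$ and $(y',q')$ are in the menu. The first is optimal at $z$ and the second is within $r$ of optimal at $a$. Evaluating them at $z\pm te_j$ and $a\pm te_j$ respectively gives
\[
\Delta(z-te_j)\le ty_j\le\Delta(z),\qquad\Delta(a-te_j)-r\le ty'_j\le\Delta(a)+r.
\]
Adding a vector of $[0,\tau]^m$ to the argument of $u$ increases $u$ by an amount in $[0,m\tau]$. Replacing $z$ or $a$ by $g_i$ therefore changes each $\Delta$ above by at most $m\tau$, and
\[
t|y_j-y'_j|\le\Delta(g_i)-\Delta(g_i-te_j)+2m\tau+r.
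\]
Together with $|y_j-y_j'|\le1$, this is the first claim. The other two follow from $a^Ty-q\le u(a)=a^Ty'-q'+r$ and $z^Ty\ge a^Ty-m\tau$, using $a^Ty\ge a^Ty'-\|y-y'\|_1$.
\end{proof}

\begin{algorithm}[t]
\caption{Interpolation-based projection of an auction}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} auction $M$, integer $K$, sets $H_i$ and $G_i$, seed, bids $v\in V^n$
\STATE $g=(\lfloor v_1\rfloor,\dots,\lfloor v_n\rfloor)$
\FOR{$i\in\{1,\dots,n\}$}
\IF{$g_{-i}\notin G_{-i}$}
\STATE $(x'_i,p'_i)=(0,0)$
\ELSE
\STATE for $s\le S$, let $(y^s,q^s)$ be a favorite of $v_i-\xi^s_i$ in ${\cal M}_i(g_{-i}-\xi^s_{-i})$, with ties broken in a fixed order
\STATE $Y_i=\frac1S\sum_sy^s$, \quad $Q_i=\frac1S\sum_s\big(q^s+(\xi_i^s)^Ty^s\big)$
\STATE $D_i(g_{-i})=\max_{b\in G_i,\,j\le m}\frac1S\sum_sd_{ij}\big((b,g_{-i})-\xi^s\big)$, or $0$ if $G_i$ is empty
\STATE $\eta_i=\sigma/\max\{\sigma,D_i(g_{-i})\}$
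\STATE $(x'_i,p'_i)=\frac{\eta_i}{1+nm\sigma}(Y_i,Q_i)$
\ENDIF
\ENDFOR
\STATE \textbf{return} $(x',p')$
\end{algorithmic}
\end{algorithm}

\textbf{Interpolation.} Alg.~\ref{alg} gives the transformation. Bidder $i$ chooses from $S$ shifted menus, and $Y_i$ is the average of her choices. For $g\in G$, we compare it to the feasible reference allocation $\bar x(g)=\frac1S\sum_sx(a(g-\xi^s))$. With the other bids fixed, the constraint on her allocation rule $Y$ is given by the convex function
\[
h_i(Y)=\sup_{v_i:\lfloor v_i\rfloor\in G_i}\ \max_j\big(Y_j(v_i)-\bar x_{ij}(\lfloor v_i\rfloor,g_{-i})\big)-\sigma.
\]
The anchor is the empty menu, for which $h_i(0)\le-\sigma$. Lem.~\ref{lem:cert} gives $h_i(Y_i)\le D_i-\sigma$, so $\eta_i$ is the weight of Eq.~\eqref{eq:interp}. The constant factor $1/(1+nm\sigma)$ then pays for the slack $\sigma$ granted to every bidder.

\begin{proposition}
\label{prop:dsic}
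For every auction $M$ and every seed, Alg.~\ref{alg} defines a DSIC auction.
\end{proposition}
\begin{proof}
Fix the bids $v_{-i}$. If $g_{-i}\notin G_{-i}$, bidder $i$ receives $(0,0)$ whatever she bids. Otherwise, her menus and $\eta_i$ do not depend on her bid, and her utility with true type $v_i$ is
\[
\frac{\eta_i}{(1+nm\sigma)S}\sum_s\big((v_i-\xi_i^s)^Ty^s-q^s\big).
\]
Bidding $v_i$ maximizes every term. It also makes every term nonnegative, since each menu contains $(0,0)$. Her payment is nonnegative because $q^s$, $\xi^s_i$ and $y^s$ are.

It remains to show that $x'\in\X$. If $g\in G$, Lem.~\ref{lem:cert} gives $\eta_iY_{ij}\le\eta_i(\bar x_{ij}(g)+D_i)\le\bar x_{ij}(g)+\sigma$. Hence $0\le x'\le(\bar x(g)+\sigma\mathbf 1)/(1+nm\sigma)$. The right side is a convex combination of $\bar x(g)\in\X$ and the $nm$ unit vectors, so $x'\in\X$ by downward closure. If $g\notin G$, then $g_i\notin G_i$ for some $i$, and all other bidders receive nothing. In this case $x'_i$ is a convex combination of $0$ and of allocations that $M$ gives to bidder $i$, and again $x'\in\X$.
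\end{proof}

One run evaluates $M$ at most $nSN$ times, where $N=(32mK^3)^m$, and performs $\mathrm{poly}(n,m,S,N)$ further arithmetic operations. For fixed $m$ this is polynomial in $n$ and $K$. The distributions are only used to form the sets $H_i$ and to draw the representatives. For uniform values, $H_i=\Gamma$.

\section{Loss analysis}
\label{sec:loss}
We first show that the shifts hardly change the distribution of the bids, and then that $\eta_i=1$ for most bids of the other bidders. We make the following assumptions on the types.

\begin{enumerate}[leftmargin=1cm, label=\textbf{A\arabic*.}, ref=A\arabic*, series=assump]
\item The types $v_1,\dots,v_n$ are independent.\label{ass:ind}
\item Each $v_i$ has a density $f_i$, extended by zero outside $V$. There is $B\ge1$ such that, for every $\lambda>0$ and every nonempty finite set $Z\subset[0,\lambda]^m$, \label{ass:dens}
\[
\int_{\RR^m}\min_{\xi\in Z}f_i(z-\xi)\,dz\ge1-mB\lambda.
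\]
\end{enumerate}

The uniform distribution on $V$ satisfies \ref{ass:dens} with $B=1$, and the uniform distribution on a box with sides at least $\rho$ satisfies it with $B=1/\rho$. The assumption also holds for a product of one-dimensional densities of total variation at most $B$ on $\RR$. Indeed, for such a density the minimum falls short of $f(z)$ by at most the variation of $f$ on $[z-\lambda,z]$, which integrates to at most $B\lambda$. Finally, \ref{ass:dens} is preserved by mixtures, so a bidder's values may be correlated across items.

For $g\in G$, define $\mu(g)=\prod_i\mu_i(g_i)$, where $\mu_i(b)=\min_{\xi\in\Xi}w_i(b-\xi)$. By construction,
\begin{equation}
\mu(g)\le w(g-\xi)\qquad\text{for all }g\in G\text{ and }\xi\in\Xi^n,\text{ including }\xi=0.
\label{eq:dom}
\end{equation}

\begin{lemma}
\label{lem:shift}
Under \ref{ass:ind}--\ref{ass:dens}, for every measurable $F:V^n\to[0,m]$ and every $\xi\in\Xi^n$,
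\[
\sum_{g\in G}\mu(g)\,\EE F(a(g-\xi))\ge\EE F(v)-2nm^2B\sigma.
\]
\end{lemma}
\begin{proof}
The number $\mu_i(b)$ is at least the integral of $\min_{\xi'\in\Xi}f_i(z-\xi')$ over the cell of $b$. Hence $\sum_{b\in\Gamma}\mu_i(b)\ge1-mB\sigma$ by \ref{ass:dens}. Each of the at most $N$ points $b\in\Gamma\setminus G_i$ has $\mu_i(b)<\sigma/N$. It follows that $\sum_{b\in G_i}\mu_i(b)\ge1-2mB\sigma$, and that $\sum_{g\in G}\mu(g)\ge1-2nmB\sigma$.

By \ref{ass:ind}, $w(g)$ is the probability that $v$ is rounded to $g$, and $a(g)$ has the law of $v$ given this event. Thus $\EE F(v)$ and the left side of the claim are weighted sums of the same conditional expectations, which lie in $[0,m]$. By Eq.~\eqref{eq:dom}, the weights on the left side are smaller, and we have just shown that the total weight removed is at most $2nmB\sigma$.
\end{proof}

The input auction enters the analysis only through the quantity $\hat r_i=\EE\sum_{g\in H}w(g)r_i(g)$.

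\begin{lemma}
\label{lem:weight}
For every $i$, with probabilities taken over the seed,
\[
\sum_{g\in G}\mu(g)\,\PP\big(D_i(g_{-i})>\sigma\big)\le\sigma+\frac{16\,\hat r_i}{\sigma^{m+4}}.
\]
\end{lemma}
\begin{proof}
Condition on the representatives. Fix $g_{-i}\in G_{-i}$, $b\in G_i$ and an item $j$, and let $\xi$ be uniform on $\Xi^n$. We bound the mean of $d_{ij}((b,g_{-i})-\xi)$ through the numerator of Eq.~\eqref{eq:cert}.

Consider first the second difference of $u$. Fix all coordinates of $\xi$ except $\xi_{ij}$, which fixes the menu. With $\Delta(z)=u(z+te_j)-u(z)\in[0,t]$, the second difference at $z$ is $\Delta(z)-\Delta(z-te_j)$. As $\xi_{ij}$ runs through its $\sigma/\tau$ values, the sum of these differences telescopes and leaves $t/\tau$ terms with a positive sign. The mean is therefore at most $t^2/\sigma$.

Consider now the regret term, and let
\[
R(g_{-i})=\EE_{\xi_{-i}}\sum_{b'\in H_i}w_i(b')\,r_i(b',g_{-i}-\xi_{-i}),
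\]
which does not depend on $b$. The point $b-\xi_i$ always lies in $H_i$, and it equals a given $b'\in H_i$ with probability at most $1/(\sigma^mN)\le w_i(b')/\sigma^{m+1}$. The mean of the regret term is thus at most $R(g_{-i})/\sigma^{m+1}$. Altogether,
\[
\EE_\xi\,d_{ij}\big((b,g_{-i})-\xi\big)\le\frac t\sigma+\frac{2m\tau}{t}+\frac{R(g_{-i})}{t\,\sigma^{m+1}}=\frac\sigma2+\frac{4R(g_{-i})}{\sigma^{m+3}}.
\]
If $R(g_{-i})\le\sigma^{m+4}/16$, this is at most $3\sigma/4$ for all $b$ and $j$. Hoeffding's inequality and a union bound then show that $D_i(g_{-i})>\sigma$ has probability at most $mNe^{-S\sigma^2/8}\le\sigma$ over the shifts. In every case, this probability is at most $\sigma+16R(g_{-i})/\sigma^{m+4}$.

Finally, $\sum_b\mu_i(b)\le1$ and $\mu_l(g_l)\le w_l(g_l-\xi_l)$ for $l\ne i$, so $\sum_{g\in G}\mu(g)R(g_{-i})\le\sum_{g\in H}w(g)r_i(g)$. Averaging over the representatives proves the lemma.
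\end{proof}

To state the main result, we add the assumption on the input auction.

\begin{enumerate}[leftmargin=1cm, label=\textbf{A\arabic*.}, ref=A\arabic*, resume=assump]
\item $M$ has expected regret at most $\epsilon$, where $0<\epsilon\le1$.\label{ass:rgt}
\end{enumerate}

\begin{theorem}
\label{thm:main}
Under \ref{ass:ind}--\ref{ass:rgt} and for $K\le\epsilon^{-1/(m+5)}$, let $M'$ be the DSIC auction given by Alg.~\ref{alg} with a random seed. The expected payment and the expected value of each bidder are lower in $M'$ than in $M$ by at most $23nm^2B/K$. In particular, for $K=\lfloor\epsilon^{-1/(m+5)}\rfloor$,
\[
\Rev(M')\ge\Rev(M)-\delta\quad\text{and}\quad\Wel(M')\ge\Wel(M)-\delta,\qquad\text{where }\delta=46\,n^2m^2B\,\epsilon^{\frac1{m+5}}.
\]
\end{theorem}
\begin{proof}
Fix $i$. Since $r_i(g)\le\rgt_i(a(g))$, we have
\begin{equation}
\hat r_i\le\EE\,\rgt_i(v)\le\sigma^{m+5}.
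\label{eq:rhat}
\end{equation}
Let $F(v)$ be either $p_i(v)$ or $v_i^Tx_i(v)$, and let $F'(v)$ be the same quantity for the output of Alg.~\ref{alg}. Both lie in $[0,m]$. For $g\in G$, put
\[
\bar F(g)=\frac1S\sum_sF(a(g-\xi^s)),\qquad\bar r(g)=\frac1S\sum_sr_i(g-\xi^s).
\]
Let $v$ be rounded to $g\in G$, and suppose first that $D_i(g_{-i})\le\sigma$, so that $\eta_i=1$. We apply Lem.~\ref{lem:cert} at $g-\xi^s$ with $z=v_i-\xi^s_i$, and average over $s$. Using $(\xi_i^s)^Ty^s\ge0$, we obtain for both choices of $F$
\[
(1+nm\sigma)F'(v)\ge\bar F(g)-\bar r(g)-m\sigma-m\tau.
\]
If instead $D_i(g_{-i})>\sigma$, we use $F'(v)\ge0\ge\bar F(g)-m$. Since $F'\le m$, in both cases
\[
F'(v)\ge\bar F(g)-\bar r(g)-m\sigma-m\tau-nm^2\sigma-m\,\mathbf 1\{D_i(g_{-i})>\sigma\}.
\]
As $F'\ge0$ and $\mu\le w$, the expectation of $F'(v)$ over $v$ is at least the sum of the right side over $g\in G$ with weights $\mu(g)$. We now average over the seed, recalling that the shifts are independent of the representatives. Lem.~\ref{lem:shift} handles the term $\bar F$. The term $\bar r$ contributes at most $\hat r_i\le\sigma$ by Eq.~\eqref{eq:dom}. The indicator contributes at most $17m\sigma$ by Lem.~\ref{lem:weight} and Eq.~\eqref{eq:rhat}. Therefore
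\[
\EE F(v)-\EE F'(v)\le2nm^2B\sigma+\sigma+m\sigma+m\tau+nm^2\sigma+17m\sigma\le23nm^2B\sigma.
\]
The last claim follows by summing over $i$ and using $\lfloor y\rfloor\ge y/2$ for $y\ge1$.
\end{proof}

Although profiles have dimension $nm$, the exponent only involves $m$. The reason is that the weight $\eta_i$ may depend on the other bids. Lem.~\ref{lem:weight} thus takes a worst case over the $m$ coordinates of one bidder, and an average over all the others.

\subsection{Sampled misreports and exact welfare preservation}
Computing the regret requires a global maximization over misreports, which is only approximated in practice. Our analysis also applies to a quantity that can be estimated by plain sampling.

\begin{corollary}
Assume \ref{ass:ind}--\ref{ass:dens}, and let $v_i'$ be an independent copy of $v_i$. The bound $23nm^2B/K$ of Thm.~\ref{thm:main} holds whenever $\EE\max\{0,\mathrm{gain}_i(v,v_i')\}\le(32m)^{-m}K^{-(4m+6)}$ for all $i$.
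\end{corollary}
\begin{proof}
Every $b\in H_i$ has $w_i(b)\ge\sigma/N$, so
\[
r_i(g)\le\frac N\sigma\sum_{b\in H_i\setminus\{g_i\}}w_i(b)\max\{0,\mathrm{gain}_i(a(g),a_i(b))\}.
\]
Distinct representatives are independent, hence $\hat r_i\le\frac N\sigma\,\EE\max\{0,\mathrm{gain}_i(v,v_i')\}\le\sigma^{m+5}$. This bound on $\hat r_i$ is the only use of \ref{ass:rgt} in the proof of Thm.~\ref{thm:main}.
\end{proof}

The question of \cite{conitzer2021} requires that no welfare be lost. This is one more linear constraint, and we enforce it by one more interpolation. The anchor is now the VCG auction $M^*=(x^*,p^*)$. With $W(v)=\max_{x\in\X}v^Tx$, defined for all $v\in\RR^{nm}$, this DSIC auction selects a maximizer $x^*(v)$ and leaves bidder $i$ the utility $W(v)-W(0,v_{-i})$. The anchor may have very little slack, and thus receive a large weight. The next lemma shows that little revenue is at stake in that case.

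\begin{lemma}
\label{lem:vcg}
Let $v$ be uniform on $V^n$, and let $M'$ be a DSIC auction with $\gamma=\Wel(M^*)-\Wel(M')>0$. Then $\Rev(M')\le\Rev(M^*)+3nm\,\gamma^{1/(2m+2)}$.
\end{lemma}
\begin{proof}
Let $\gamma(v)=W(v)-v^Tx'(v)$, which has mean $\gamma$. Fix $i$ and $j$, let $e$ be the corresponding unit vector of $\RR^{nm}$, and let $\Delta(v)=W(v+\sqrt\gamma e)-W(v)\in[0,\sqrt\gamma]$. Evaluating the feasible allocations $x^*(v)$ and $x'(v)$ at $v\pm\sqrt\gamma e$, as in Lem.~\ref{lem:cert}, gives
\[
\sqrt\gamma\,|x^*_{ij}(v)-x'_{ij}(v)|\le\Delta(v)-\Delta(v-\sqrt\gamma e)+\gamma(v).
\]
The integral of $\Delta(v)-\Delta(v-\sqrt\gamma e)$ over $v_{ij}\in[0,1]$ telescopes and is at most $\gamma$. Hence $\EE|x^*_{ij}-x'_{ij}|\le2\sqrt\gamma$.

Let $\Phi_i(v)$ be the utility of bidder $i$ in $M^*$ minus her utility in $M'$. In a DSIC auction, her utility is convex in $v_i$ and has her allocation as a subgradient. So $\Phi_i$ is $1$-Lipschitz in $v_{ij}$, with derivative $x^*_{ij}-x'_{ij}$ almost everywhere on each line, and $\Phi_i(0,v_{-i})=0$. Let $v_i'$ be an independent copy of $v_i$. Changing one coordinate at a time,
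\[
\EE\big|\Phi_i(v)-\Phi_i(v_i',v_{-i})\big|\le\sum_j\EE|x^*_{ij}-x'_{ij}|\le2m\sqrt\gamma.
\]
Let $\lambda=\gamma^{1/(2m+2)}$. If $\lambda\le1$, we condition on the event $v_i'\in[0,\lambda]^m$, which has probability $\lambda^m$ and on which $\Phi_i(v_i',v_{-i})\le m\lambda$. This gives $\EE\,\Phi_i(v)\le m\lambda+2m\sqrt\gamma\,\lambda^{-m}=3m\lambda$. If $\lambda>1$, the same bound follows from $\Phi_i\le m$. We conclude with $\Rev(M')-\Rev(M^*)=-\gamma+\sum_i\EE\,\Phi_i(v)$.
\end{proof}

\begin{corollary}
\label{cor:welfare}
Let $v$ be uniform on $V^n$, assume \ref{ass:rgt}, and let $\delta=46n^2m^2\epsilon^{1/(m+5)}$. There is a DSIC auction $M''$ with
\[
\Wel(M'')\ge\Wel(M)\qquad\text{and}\qquad\Rev(M'')\ge\Rev(M)-\delta-3nm\,\delta^{1/(2m+2)}.
\]
\end{corollary}
\begin{proof}
Let $M'$ be the auction of Thm.~\ref{thm:main}, averaged over the seed, and let $\beta=\Wel(M)-\Wel(M')\le\delta$. If $\beta\le0$, take $M''=M'$. Otherwise $\gamma=\Wel(M^*)-\Wel(M')\ge\beta$, and we take $M''=(1-\beta/\gamma)M'+(\beta/\gamma)M^*$. This auction is DSIC and has the same welfare as $M$. By Lem.~\ref{lem:vcg},
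\[
\Rev(M')-\Rev(M'')\le\frac\beta\gamma\,3nm\,\gamma^{1/(2m+2)}\le3nm\,\beta^{1/(2m+2)}.\qedhere
\]
\end{proof}

\section{Dependence on the number of items}
\label{sec:lower}
Thm.~\ref{thm:main} is only informative when $\epsilon$ is exponentially small in $m$. We now show that no transformation can avoid this.

\begin{theorem}
\label{thm:lower}
Let $m$ be a multiple of $4$, and consider the additive setting with two bidders. There are i.i.d.\ types satisfying \ref{ass:dens} with $B=27000$, and an auction $M$ of expected regret at most $me^{-m/288}$, such that every DSIC auction $M'$ satisfies
\[
\Rev(M')\le\Rev(M)-\frac m{5400}\le\Big(1-\frac1{5400}\Big)\Rev(M).
\]
\end{theorem}
\begin{proof}
We use values in $[0,50]$, and divide all values and payments by $50$ at the end. Split the items into two groups of $k=m/2$ items. A bidder is \emph{flat}, \emph{low} or \emph{high}, each with probability $1/3$. A low or high bidder also draws a uniformly random set $I$ of $k/2$ items of the first group. These draws determine her \emph{center} $c\in\RR^m$ and a vector of \emph{scores} $\varphi(c)$:
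\begin{center}
\begin{tabular}{l|c|c|c}
 & $c_j=\varphi_j(c)$, first group & $c_j$, second group & $\varphi_j(c)$, second group\\
\hline
flat & $36$ & $1$ & $1$\\
$(I,\text{low})$ & $48$ if $j\in I$, else $0$ & $2$ & $0$\\
$(I,\text{high})$ & $48$ if $j\in I$, else $0$ & $4$ & $4$
\end{tabular}
\end{center}
Her type is uniform on the cube $c+[0,1/540]^m$. After rescaling, this is a mixture of uniform distributions on cubes of side $1/27000$, so \ref{ass:dens} holds. Let $\kappa=m/540=k/270$. The value of any allocation to a type exceeds its value to the center by an amount in $[0,\kappa]$.

\textbf{The auction.} If some bid lies in none of the cubes, $M$ sells nothing. Otherwise, each item goes to the bidder with the higher score for it, at a unit price equal to this score. Ties are split equally, and the item is unsold if both scores are zero. Scores never exceed values, so $M$ is an auction, and
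\[
\Rev(M)=\EE\sum_j\max_i\varphi_j(c_i).
\]

\textbf{Its regret.} A truthful bidder has nonnegative utility on every item, and a report outside the cubes yields zero. Under a low or high report, the reported score of each item is her true score, or zero, or larger than her value. Such a report therefore gains nothing on any item. A flat bidder who reports a flat type changes nothing. It remains to consider a bidder with a set $I$ who reports a flat type. Against a flat opponent, she receives half of every item and has utility at most $\frac12(24k-36k+3k+\kappa)<0$. Against an opponent with set $J$, she receives the $k/2$ first-group items outside $J$ and possibly the second group. Her utility is then at most
\[
48|I\setminus J|-18k+3k+\kappa\le48|I\setminus J|-14k.
\]
Her regret is thus zero unless $|I\setminus J|>7k/24$. The variable $|I\setminus J|$ is a sum of $k/2$ draws without replacement and has mean $k/4$. By Hoeffding's inequality with $\lambda=1/12$, this event has probability at most $e^{-k/144}$. After rescaling the regret never exceeds $m$, so its expectation is at most $me^{-m/288}$.

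\textbf{Revenue of a DSIC auction.} Let $M'$ be DSIC. Let $y_i(c_1,c_2)$ and $q_i(c_1,c_2)$ be the expected allocation and payment of bidder $i$ given the centers, and let $U_i=c_i^Ty_i-q_i$. We average individual rationality and incentive compatibility over a true type in the cube of $c$, an independent report in the cube of $c'$, and the opponent's type in the cube of $c_{-i}$. This gives
\begin{equation}
U_i(c,c_{-i})\ge-\kappa,\qquad U_i(c,c_{-i})\ge U_i(c',c_{-i})+(c-c')^Ty_i(c',c_{-i})-\kappa.
\label{eq:ic}
\end{equation}
Let $s_i$ be the sum of $y_i$ over the second group. By Eq.~\eqref{eq:ic},
\[
U_i((I,\text{high}),c_{-i})\ge2s_i((I,\text{low}),c_{-i})-2\kappa.
\]
These two centers are equally likely, so $\EE U_i\ge\EE[2s_i\mathbf 1\{i\text{ is low}\}]-2\kappa$. Since $c_i^Ty_i-2s_i\mathbf 1\{i\text{ is low}\}=\varphi(c_i)^Ty_i$, we obtain
\begin{equation}
\Rev(M')\le\Rev(M)-\EE\,\ell(c_1,c_2)+4\kappa,\qquad\text{where }\ \ell=\sum_j\Big(\max_i\varphi_j(c_i)-\sum_i\varphi_j(c_i)y_{ij}\Big).
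\label{eq:short}
\end{equation}
Every term of the sum defining $\ell$ is nonnegative, by feasibility.

\textbf{A rare conflict.} Fix a set $I$, and let $J$ be its complement in the first group. Let bidder 2 have center $(J,\text{low})$. Write $(y,s)$ for $(y_1,s_1)$ when bidder 1 is flat, and $(y',s')$ when her center is $(I,\text{low})$. Feasibility gives
\[
\ell\big(\text{flat},(J,\text{low})\big)\ge12\sum_{j\in J}y_j+36\sum_{j\in I}(1-y_j)+(k-s).
\]
Adding the two incentive constraints of Eq.~\eqref{eq:ic} between these two centers of bidder 1 gives
\[
12\sum_{j\in I}(y'_j-y_j)-36\sum_{j\in J}(y'_j-y_j)+(s'-s)\ge-2\kappa.
\]
Since $0\le y'_j\le1$, the last two inequalities imply
\[
s'\ge s-12\sum_{j\in I}(1-y_j)-36\sum_{j\in J}y_j-2\kappa\ge k-3\,\ell\big(\text{flat},(J,\text{low})\big)-2\kappa.
\]
This is a lower bound on $s_1$ at the pair of centers $((I,\text{low}),(J,\text{low}))$. By symmetry, at the same pair, $s_2\ge k-3\,\ell((I,\text{low}),\text{flat})-2\kappa$. But $s_1+s_2\le k$, so
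\[
\ell\big(\text{flat},(J,\text{low})\big)+\ell\big((I,\text{low}),\text{flat}\big)\ge\frac{k-4\kappa}3.
\]
We average over $I$, noting that $J$ is then uniform as well. The events (flat, low) and (low, flat) each have probability $1/9$, hence $\EE\,\ell\ge(k-4\kappa)/27$. By Eq.~\eqref{eq:short},
\[
\Rev(M)-\Rev(M')\ge\frac k{27}-5\kappa=\frac k{54}.
\]
After rescaling, this gap is $m/5400$, and $\Rev(M)\le m$.
\end{proof}

Suppose that some transformation had a revenue loss of at most $\mathrm{poly}(n,m,B)\,\epsilon^{\alpha(m)}$ under \ref{ass:ind}--\ref{ass:rgt}. On these instances we would get $m/5400\le\mathrm{poly}(m)\,(me^{-m/288})^{\alpha(m)}$, which forces $\alpha(m)=O(\log m/m)$. The exponent $1/(m+5)$ of Thm.~\ref{thm:main} is thus within a logarithmic factor of the best possible.

\section{Conclusion}
We showed that an auction of small expected regret can be made exactly dominant-strategy truthful at a small cost, for any number of independent bidders with regular enough densities. The main tool is the interpolation-based projection of \cite{akrour2020}, applied to menus with a weight that each bidder cannot influence. For a fixed number of items, a polynomially small regret suffices and the transformation is efficient. As the number of items grows, an exponentially small regret becomes necessary in the worst case. Our lower bound uses values that are correlated across items, and it does not determine the best exponent for a fixed number of items. Whether a better rate holds for independent items, and in particular for uniform values, remains open.

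\end{document}
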